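\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\on}{\textit{on}}
\newcommand{\off}{\textit{off}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathrm E}
\newcommand{\cost}{\texttt{cost}}
\newcommand{\sad}{s^{ad}}

\begin{document}

\title{Linear Cost Guarantees for Public Service Advertising\\ in Covering Games with Bounded Set Sizes and Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covering games have very costly equilibria, which a central authority can try to avoid by advertising a good joint strategy $\sad$. In the public service advertising model, each agent follows the advice temporarily with probability $\alpha$. For constant $\alpha$, sets of constant size, and costs and weights between positive constants, Balcan, Krehbiel, Piliouras and Shin proved that play ends at expected cost $O(\Delta_2\cdot\cost(\sad)^2)$, where $\Delta_2$ is the largest number of sets shared by two agents. With specially built advice they obtained $O(\Delta_2\log n)\cdot OPT$ for $n$ agents.

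We prove that, under the same assumptions, the expected cost is $O(\cost(\sad))$ for every advertising strategy. Advice computable in polynomial time therefore gives expected cost $O(OPT)$. Explicitly, for sets of size at most $k$, agent costs within a factor $\rho$ of each other, and arbitrary weights, the loss factor is at most $9\rho(1+\alpha k)\alpha^{-(k-1)}$. This is optimal up to an absolute constant when $\alpha\le 1/k$, and up to a factor $O(k)$ when $\alpha\le1/2$. We also prove an exponential tail bound. In contrast, we show that the linear bound fails for every $k\ge3$ in the learn-then-decide model with arbitrary commitments.
\end{abstract}

\section{Introduction}

When the elements of a covering problem decide for themselves whether to join the cover, local optimization can stop very far from the global optimum. This paper determines how much of that loss is avoided by one broadcast that only a random fraction of the agents obey, and only for a while.

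\paragraph{Problem.} We are given $n$ elements with costs, and a collection of sets of at most $k$ elements each. The task is to select a cheap group of elements that meets every set. The case $k=2$ is weighted vertex cover.

\paragraph{Game.} We study the covering game of Balcan, Krehbiel, Piliouras and Shin \cite{BKPS}. Every element is an agent who is either \on\ or \off, and every set has a weight. An \on\ agent pays her own cost. An \off\ agent pays the weight of each set containing her in which nobody is \on. The social cost is the total payment, and $OPT$ is its minimum.

\paragraph{Social and engineering applications.} The game was proposed in \cite{BKPS} as a model of local public services and of sensor networks. In the second reading, a set lists the sensors able to watch one region. The parameter $\Delta_2$, the largest number of sets containing two given agents, then measures how many regions two sensors share. It can grow polynomially with $n$ even when each region is visible to only three sensors.

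\paragraph{Equilibrium quality and dynamics models.} Already on a star, an equilibrium can cost $\Omega(n)\cdot OPT$. Balcan, Blum and Mansour introduced two models in which an authority counters such equilibria by announcing a joint strategy $\sad$. In \emph{public service advertising} (PSA) \cite{BBM09}, each agent independently adopts the advice with probability $\alpha$ while the others settle on best responses, after which everybody best responds. In \emph{learn-then-decide} (LTD) \cite{BBM10}, agents first alternate randomly between the advice and best response, and then commit to one of the two.

Suppose that $k$ and the probability of following the advice are constants, and that all costs and weights lie between positive constants. For $k=2$, both models end at expected cost $O(\cost(\sad))$ \cite{BKPS}. For $k\ge3$, the bounds of \cite{BKPS} are $O(\Delta_2\cdot\cost(\sad)^2)$ in PSA and $O(\Delta_2^2\cdot\cost(\sad)^2)$ in LTD. That paper also constructs advice for which PSA ends at cost $O(\Delta_2\log n)\cdot OPT$ with probability $1-1/n$.

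\paragraph{Our results.} In the PSA model we remove the square, the factor $\Delta_2$, the factor $\log n$, and all assumptions on the weights. Let $\rho$ be the ratio of the largest agent cost $c_{\max}$ to the smallest, and let $s''$ be the final state.

\begin{itemize}
\item[R1.] For every advertising strategy in the PSA model (Theorem~\ref{thm:main}),
\[
\E[\cost(s'')]\le 9\rho\,(1+\alpha k)\,\alpha^{-(k-1)}\cdot\cost(\sad).
\]
\item[R2.] For constant $k$, $\alpha$ and $\rho$, advice computable in polynomial time leads PSA to cost $O(OPT)$ in expectation, and to cost $O(OPT+c_{\max}\log n)$ with probability at least $1-1/n$ (Corollary~\ref{cor:opt}).
\item[R3.] For $\alpha\le1/2$, there are games and initial states in which every advertising strategy leads PSA to expected cost at least $\frac1{16}\rho\,\alpha^{-(k-1)}\cdot OPT$ (Theorem~\ref{thm:lower}). In this range R1 is thus tight up to a factor $O(1+\alpha k)$. The additive logarithm in R2 is also necessary.
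\item[R4.] In the LTD model, R1 remains valid if each agent commits to the advice independently with probability at least $\alpha$ (Corollary~\ref{cor:ltd}). With arbitrary commitments it fails for every $k\ge3$: the expected cost can be $\Omega(\cost(\sad)^{k-1})$ even with unit costs (Theorem~\ref{thm:ltd}).
\end{itemize}

The square in \cite{BKPS} comes from sets with two or more agents advised to be \on. We handle these sets by fixing the group of such agents that end up \off. For each fixed group, we show that the cost of replacing it has an exponential tail, uniformly over the choices of all agents who missed the broadcast. The tail is strong enough to sum over all groups.

\paragraph{Related work.} The closest work is \cite{BKPS} and its journal version \cite{BKPS14}. Their quadratic and logarithmic guarantees are the best we know of for this game. Our deterministic charging step (Lemma~\ref{lem:charge}) follows theirs. Piliouras, Valla and V\'egh \cite{PVV} obtain a Price of Anarchy of $k$ by designing a different covering game, with payments between agents. We leave both the game and the dynamics unchanged.

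Our probabilistic tool is related to the switching lemmas for small restrictions of Segerlind, Buss and Impagliazzo \cite{SBI} and Razborov \cite{Raz}. Its proof adapts the encoding idea with which Lovett, Wu and Zhang \cite{LWZ} bound the expected number of useful terms of a mildly restricted DNF formula. We need restrictions that fix variables to one value only, all moments, weights, and the exact power of $\alpha$, so we give a full proof.

\section{Preliminaries}

\subsection{Background on General Games}

A \emph{state}, or joint strategy, $s$ assigns an action $s_i$ to each agent $i$, who then pays $\cost_i(s)$. We write $\cost(s)=\sum_i\cost_i(s)$ and $OPT=\min_s\cost(s)$. A \emph{best response} is an action that minimizes an agent's payment given the actions of the others. In \emph{best response dynamics}, agents who are not playing a best response switch to one, one at a time and in arbitrary order. A state in which all agents play best responses is a \emph{Nash equilibrium}. An \emph{exact potential} is a function of the state that changes, under any unilateral move, by the change in the mover's payment. In a finite game with an exact potential, best response dynamics decrease the potential and hence terminate.

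\subsection{Covering Game}

The agents are $[n]$, with costs $c_i>0$. The collection $\F$ consists of nonempty subsets of $[n]$ of size at most $k$, where $k\ge2$, with weights $w_\sigma>0$. We write $c(\cdot)$ and $w(\cdot)$ for total cost and total weight, and put $\rho=c_{\max}/c_{\min}$.

A state $s$ splits the agents into $\ON(s)$ and $\OFF(s)$. Let $\F^u(s)$ be the collection of \emph{uncovered} sets, those contained in $\OFF(s)$. Let
\[
\PP_i(s)=\{\sigma\in\F:\ i\in\sigma,\ \sigma\setminus\{i\}\subseteq\OFF(s)\}
\]
be the collection of sets whose coverage depends on $i$. Agent $i$ pays $c_i$ if she is \on\ and $w(\PP_i(s))$ if she is \off. So \on\ is a best response exactly when $c_i\le w(\PP_i(s))$, and \off\ is one exactly when $w(\PP_i(s))\le c_i$.

\paragraph{Best response convergence.} The function $\Phi(s)=c(\ON(s))+w(\F^u(s))$ is an exact potential. An uncovered set is paid for by each of its members, so
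\begin{equation}\label{eq:phi}
\Phi(s)\le\cost(s)\le\Phi(s)+(k-1)\,w(\F^u(s)).
\end{equation}

\paragraph{Optimization.} Standard threshold rounding supplies good advice for arbitrary costs and weights.

\begin{lemma}\label{lem:lp}
A state $\sad$ with $\Phi(\sad)\le(k+1)\,OPT$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Minimize $\sum_ic_ix_i+\sum_\sigma w_\sigma z_\sigma$ subject to $x,z\ge0$ and $z_\sigma+\sum_{i\in\sigma}x_i\ge1$ for all $\sigma\in\F$. The value is at most $\min_s\Phi(s)\le OPT$. Turn $i$ \on\ exactly when $x_i\ge1/(k+1)$. Every uncovered set then has $z_\sigma\ge1/(k+1)$, and the bound follows.
\end{proof}

\section{Public Service Advertising}\label{sec:psa}

The PSA model \cite{BBM09} starts from an arbitrary state and has two phases.
\begin{itemize}
\item[{\bf 1:}] The authority announces $\sad$. Each agent is \emph{receptive} independently with probability $\alpha\in(0,1)$. Receptive agents switch to their advertised actions and hold them. The others run best response dynamics until none of them can improve. The resulting state is $s'$.
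\item[{\bf 2:}] Starting from $s'$, all agents run best response dynamics and reach a Nash equilibrium $s''$.
\end{itemize}

\subsection{Effect of Advertising in PSA}

Our main theorem holds for every initial state and every order of moves, even an order chosen by an adversary who knows which agents are receptive.

\begin{theorem}\label{thm:main}
Consider a covering game with sets of size at most $k$ and arbitrary positive costs and weights. Let $\sad$ be any advertising strategy and let $L=\ON(\sad)$. In the PSA model,
\begin{align}
\E[\cost(s'')]&\le k\,\Phi(\sad)+8(1+\alpha k)\,\alpha^{-(k-1)}c_{\max}|L|\label{eq:main1}\\
&\le9\rho\,(1+\alpha k)\,\alpha^{-(k-1)}\,\Phi(\sad),\label{eq:main2}
\end{align}
where $\Phi(\sad)\le\cost(\sad)$. Moreover, for every $t\ge0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main3}
\cost(s'')\le k\,\Phi(\sad)+4k\,\alpha^{-(k-1)}c_{\max}\,(2|L|+t).
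\end{equation}
\end{theorem}

Applying the theorem to the strategy of Lemma~\ref{lem:lp}, with $t=\ln n$ and $c_{\max}|L|\le\rho\,\Phi(\sad)$, gives the following.

\begin{corollary}\label{cor:opt}
Let $k$, $\alpha$ and $\rho$ be constants. One can compute in polynomial time an advertising strategy for the PSA model such that $\E[\cost(s'')]=O(OPT)$, and such that
\[
\cost(s'')=O(OPT+c_{\max}\log n)\qquad\text{with probability at least }1-1/n.
\]
\end{corollary}

\paragraph{Limits of advertising.} The dependence on $\alpha$ and $\rho$ cannot be avoided by choosing the advice more carefully.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $N\ge1$ be integers and let $\rho\ge1$. There is a covering game with $1+(k-1)N$ agents, sets of size $k$, $c_{\max}=\rho$ and $c_{\min}=\Delta_2=OPT=1$, together with an initial state, such that for every advertising strategy and every order of moves in the PSA model,
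\[
\Pr[\cost(s'')\ge\rho N]\ge(1-\alpha)(1-\alpha^{k-1})^N.
\]
If $\alpha\le1/2$ and $N=\lfloor\alpha^{-(k-1)}\rfloor$, then $\E[\cost(s'')]\ge\frac1{16}\rho\,\alpha^{-(k-1)}\cdot OPT$.
\end{theorem}

For fixed $k$ and $\alpha$, take $N=\lfloor\varepsilon\ln n\rfloor$ with a small constant $\varepsilon>0$, and pad the game to $n$ agents with agents who belong to no set. For large $n$ the probability above exceeds $1/n$. Hence the term $c_{\max}\log n$ in Corollary~\ref{cor:opt} is necessary.

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $R=\OFF(\sad)$ and $\F_R=\F^u(\sad)$, so that $\Phi(\sad)=c(L)+w(\F_R)$. Every set outside $\F_R$ meets $L$. Call a state $s$ \emph{settled} if every agent with $s_i\ne\sad_i$ plays a best response in $s$. Both $s'$ and $s''$ are settled. For $\G\subseteq\F\setminus\F_R$ define
\[
Q_\G(s)=\sum_{x\in R\cap\ON(s)}\min\Big\{1,\ \frac{w(\PP_x(s)\cap\G)}{c_{\max}}\Big\},
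\qquad Q(s)=Q_{\F\setminus\F_R}(s).
\]
Thus $Q(s)$ is a weighted count of the agents of $R$ who cover sets in place of agents of $L$. We first reduce the theorem to a bound on $Q$ (Lemma~\ref{lem:charge}). We then bound an exponential moment of $Q$ (Lemma~\ref{lem:mgf}) and sharpen the bound on its mean (Lemma~\ref{lem:single}).

\begin{lemma}\label{lem:charge}
Every settled state $s$ satisfies
\begin{itemize}
\item[(i)] $w(\F^u(s)\setminus\F_R)\le c(L\cap\OFF(s))$, and hence $w(\F^u(s))\le\Phi(\sad)$;
\item[(ii)] $\Phi(s)\le\Phi(\sad)+c_{\max}Q(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
An uncovered set outside $\F_R$ lies in $\PP_\ell(s)$ for some $\ell\in L\cap\OFF(s)$. Such an agent plays a best response, so $w(\PP_\ell(s))\le c_\ell$. Summing over $\ell$ proves (i).

Each $x\in R\cap\ON(s)$ also plays a best response, so $c_x\le\min\{c_{\max},w(\PP_x(s))\}$. Therefore
\[
c_x\le w(\PP_x(s)\cap\F_R)+\min\{c_{\max},\,w(\PP_x(s)\setminus\F_R)\}.
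\]
The collections $\PP_x(s)$ for $x\in\ON(s)$ are disjoint from one another and from $\F^u(s)$. Summing over $x$ gives
\[
c(R\cap\ON(s))+w(\F^u(s)\cap\F_R)\le w(\F_R)+c_{\max}Q(s).
\]
By (i), $c(L\cap\ON(s))+w(\F^u(s)\setminus\F_R)\le c(L)$. Adding these two inequalities proves (ii).
\end{proof}

Phase 2 does not increase $\Phi$. Using \eqref{eq:phi}, part (i) for $s''$ and part (ii) for $s'$, we obtain
\begin{equation}\label{eq:reduce}
\cost(s'')\le\Phi(s')+(k-1)\Phi(\sad)\le k\,\Phi(\sad)+c_{\max}Q(s').
\end{equation}

The state $s'$ may depend on the receptive agents in a complicated way. The next proposition, proved in Appendix~\ref{app}, bypasses this dependence by taking a maximum over all supersets of a random set.

\begin{proposition}\label{prop}
Let $V$ be a finite set and $d\ge1$ an integer. Let $(h_\sigma)$ be a finite indexed family of subsets of $V$ of size at most $d$, with weights $u_\sigma\ge0$. Repeated and empty subsets are allowed. For $O\subseteq V$ and $x\in V\setminus O$ put
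\[
g(O)=\sum_{\sigma:\,h_\sigma\subseteq O}u_\sigma,\qquad
g_x(O)=\sum_{\sigma:\,h_\sigma\setminus O=\{x\}}u_\sigma,\qquad
b(O)=\sum_{x\in V\setminus O}\min\{1,g_x(O)\}.
\]
If $A$ contains each element of $V$ independently with probability $\alpha$, then
\[
\text{(a)}\quad\E\Big[\max_{A\subseteq O\subseteq V}\exp\Big(\frac{\alpha^d}{4d}\,b(O)-g(O)\Big)\Big]\le2,
\qquad
\text{(b)}\quad\E\Big[\max_{A\subseteq O\subseteq V}b(O)\,e^{-g(O)}\Big]\le2\alpha^{-d}.
\]
\end{proposition}

We always apply the proposition with $V=R$, $h_\sigma=\sigma\cap R$ and $u_\sigma=w_\sigma/c_{\max}$, where $\sigma$ ranges over a subcollection of $\F$. In the next two lemmas, $A$ contains each agent of $R$ independently with probability $\alpha$, and $s$ is any random settled state with $A\subseteq\OFF(s)$. Nothing else is assumed about their joint distribution.

\begin{lemma}\label{lem:mgf}
Fix $\G\subseteq\F\setminus\F_R$ and an integer $d\ge1$ such that $|\sigma\cap R|\le d$ for all $\sigma\in\G$. Then
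\[
\E\Big[\exp\Big(\frac{\alpha^d}{4d}\,Q_\G(s)\Big)\Big]\le e^{2|L|}
\qquad\text{and}\qquad
\E[Q_\G(s)]\le8d\,\alpha^{-d}|L|.
\]
\end{lemma}
\begin{proof}
For each fixed $J\subseteq L$, apply Proposition~\ref{prop} to $\{\sigma\in\G:\sigma\cap L\subseteq J\}$. Denote the resulting functions by $g^J,g^J_x,b^J$, and the maximum in (a) by $M_J(A)$. For $J=\emptyset$ the collection is empty and $M_J(A)=1$. Hence $\E[M_J(A)]\le2^{|J|}$ for every $J$.

Now consider any outcome, and take $J=L\cap\OFF(s)$ and $O=R\cap\OFF(s)\supseteq A$. The sets counted by $g^J(O)$ are the uncovered sets of $\G$. So $g^J(O)\le c(J)/c_{\max}\le|J|$ by Lemma~\ref{lem:charge}(i). For $x\in R\setminus O$, the sets counted by $g^J_x(O)$ are those of $\PP_x(s)\cap\G$. So $b^J(O)=Q_\G(s)$. It follows that
\[
\exp\Big(\frac{\alpha^d}{4d}\,Q_\G(s)\Big)\le e^{|J|}M_J(A)\le\sum_{J'\subseteq L}e^{|J'|}M_{J'}(A).
\]
The right side depends only on $A$. Its expectation is at most $\sum_{J'\subseteq L}(2e)^{|J'|}=(1+2e)^{|L|}\le e^{2|L|}$. The bound on the mean follows from Jensen's inequality.
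\end{proof}

\begin{lemma}\label{lem:single}
Let $\G_1=\{\sigma\in\F:|\sigma\cap L|=1\}$. Then $\E[Q_{\G_1}(s)]\le2e\,\alpha^{-(k-1)}|L|$.
\end{lemma}
\begin{proof}
For each $\ell\in L$, apply Proposition~\ref{prop} with $d=k-1$ to $\{\sigma\in\F:\sigma\cap L=\{\ell\}\}$, obtaining functions $g^\ell,g^\ell_x,b^\ell$. Again let $J=L\cap\OFF(s)$ and $O=R\cap\OFF(s)$. For $\ell\in J$ we have $g^\ell(O)\le w(\PP_\ell(s))/c_{\max}\le1$. For $x\in R\setminus O$ we have $w(\PP_x(s)\cap\G_1)/c_{\max}=\sum_{\ell\in J}g_x^\ell(O)$. Since $z\mapsto\min\{1,z\}$ is subadditive on $[0,\infty)$,
\[
Q_{\G_1}(s)\le\sum_{\ell\in J}b^\ell(O)\le e\sum_{\ell\in L}\ \max_{A\subseteq O'\subseteq R}b^\ell(O')\,e^{-g^\ell(O')}.
\]
Take expectations and use Proposition~\ref{prop}(b).
\end{proof}

To finish, let $A$ be the set of receptive agents in $R$ and let $s=s'$. Lemma~\ref{lem:mgf} with $\G=\F\setminus\F_R$ and $d=k-1$, together with Markov's inequality, gives
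\[
\Pr\big[Q(s')>4(k-1)\alpha^{-(k-1)}(2|L|+t)\big]\le e^{-t}.
\]
By \eqref{eq:reduce}, this proves \eqref{eq:main3}.

For the expectation, let $\G_2=\{\sigma\in\F:|\sigma\cap L|\ge2\}$, so that $Q\le Q_{\G_1}+Q_{\G_2}$. Sets in $\G_2$ have at most $k-2$ members in $R$. If $k=2$ then $Q_{\G_2}=0$, and otherwise Lemma~\ref{lem:mgf} applies with $d=k-2$. In both cases, adding the bound of Lemma~\ref{lem:single} gives
\[
\E[Q(s')]\le\big(2e+8\alpha(k-2)\big)\alpha^{-(k-1)}|L|\le8(1+\alpha k)\,\alpha^{-(k-1)}|L|.
\]
By \eqref{eq:reduce}, this proves \eqref{eq:main1}. Finally, \eqref{eq:main2} follows from $c_{\max}|L|\le\rho\,c(L)\le\rho\,\Phi(\sad)$ and $k\le\alpha k\cdot\alpha^{-(k-1)}$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We use a hypergraph version of the star. Take an agent $\ell$ of cost $1$ and disjoint groups $C_1,\dots,C_N$, each of $k-1$ further agents of cost $\rho$. The sets are $\{\ell\}\cup C_j$ for $1\le j\le N$, each of weight $2\rho$. Then $\Delta_2=1$, and turning on only $\ell$ attains $OPT=1$. Initially $\ell$ is \off\ and everybody else is \on.

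With probability $(1-\alpha)(1-\alpha^{k-1})^N$, agent $\ell$ is not receptive and every group has a member who is not receptive. On this event, whatever is advertised, the following holds once the receptive agents have switched: $\ell$ is \off\ and every group has an \on\ member. Best responses preserve this property. Indeed, $\PP_\ell$ is empty, so $\ell$ stays \off. An agent who is the only \on\ member of her group would pay $2\rho$ instead of $\rho$ by switching, so she stays \on. Thus $\cost(s'')\ge\rho N$.

For the last claim let $p=\alpha^{k-1}\le1/2$. Then $N\ge1/(2p)$, $(1-p)^N\ge(1-p)^{1/p}\ge1/4$ and $1-\alpha\ge1/2$. \qed

\section{Learn-then-decide}

We use the LTD model of \cite{BBM10} as formulated in \cite{BKPS}. It also starts from an arbitrary state and has two phases.
\begin{itemize}
\item[{\bf 1:}] The authority announces $\sad$. In each of $T^*$ steps, a uniformly random agent $i$ moves. She plays $\sad_i$ with a fixed probability $p_i\ge\beta$, where $\beta\in(0,1)$, and a best response otherwise. The resulting state is $s'$.
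\item[{\bf 2:}] Every agent commits either to her advertised action or to best response. Agents then move in random order according to their commitments, until a state $s''$ is reached that no agent would change.
\end{itemize}
We regard play as continuing idly after $s''$, so that every agent has a first move in Phase 2. All we use about the random order is that these first moves form a uniformly random permutation, independent of Phase 1. This holds whether movers are drawn independently or in randomly permuted rounds.

\subsection*{Effect of Advertising in LTD}

Whether Theorem~\ref{thm:main} carries over depends on how the commitments are made.

\begin{corollary}\label{cor:ltd}
Suppose that the agents who commit to $\sad$ include a random set that contains each agent independently with probability at least $\beta$. Then \eqref{eq:main1}--\eqref{eq:main3} hold in the LTD model with $\alpha=\beta$.
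\end{corollary}
\begin{proof}
Thin the random set so that each inclusion probability is exactly $\beta$, and let $A$ be its intersection with $R$. The state $s''$ is settled and $A\subseteq\OFF(s'')$. By \eqref{eq:phi} and Lemma~\ref{lem:charge}, $\cost(s'')\le k\Phi(\sad)+c_{\max}Q(s'')$. The rest of the proof of Theorem~\ref{thm:main} applies with $s=s''$.
\end{proof}

For $k=2$, with bounded costs and weights, \cite{BKPS} gives a linear bound under arbitrary commitments. The next theorem shows that this does not extend to any larger $k$.

\begin{theorem}\label{thm:ltd}
Let $k\ge3$ and $m\ge2$ be integers, and let $p_i=\beta$ for all $i$. There is a covering game with sets of size at most $k$, all costs $1$, all weights $2$ and $\Delta_2=(k-1)m^{k-1}$, together with an advertising strategy of cost $2m+2$, an initial state and a fixed choice of commitments, such that for every $T^*\ge0$,
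\[
\Pr[\cost(s'')\ge m^{k-1}]\ge\beta^2(1-\beta)^2/200.
\]
\end{theorem}

For fixed $k$ and $\beta$, these games have $\E[\cost(s'')]/\cost(\sad)=\Omega(\Delta_2^{1-1/(k-1)})$. So a linear bound for arbitrary advice and arbitrary commitments in LTD must lose a power of $\Delta_2$.

\subsection*{Proof of Theorem~\ref{thm:ltd}}

Let $N=m^{k-1}$. The agents are a special agent $v$, two classes $L_1,L_2$ of $m$ agents each, and groups $C_1,\dots,C_N$ of $k-1$ agents each, all disjoint. The sets are
\[
\{v\},\qquad \{a,v,y\}\ \ \big(a\in L_1,\ y\in\textstyle\bigcup_jC_j\big),\qquad \{\ell\}\cup C_j\ \ (\ell\in L_2,\ 1\le j\le N).
\]
A pair $\{a,v\}$ with $a\in L_1$ lies in $(k-1)N$ sets, and every other pair lies in at most $m$. Advertise \on\ for $L_1\cup L_2$ and \off\ for the rest. Only $\{v\}$ is then uncovered, so $\cost(\sad)=2m+2$. Initially all agents are \off. In Phase 2, $v$ commits to the advice and everyone else to best response. Best responses are unique: agent $i$ prefers \on\ exactly when $\PP_i\ne\emptyset$.

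\paragraph{Phase 1.} Fix $a\in L_1$. We claim that
\begin{equation}\label{eq:ph1}
\Pr[\text{$v$ and $a$ are both \off\ in $s'$}]\ge\beta^2(1-\beta)^2/8.
\end{equation}
Condition on the number of moves made by $v$ or $a$. If it is at most two, then with probability at least $\beta^2/4$ all of them are moves of $v$ following the advice, and both agents remain \off. Otherwise, with probability $\beta(1-\beta)^2/8$, the last three are a best response of $v$, a best response of $a$, and an advised move of $v$, in this order. After the first, $v$ is \on\ because of the set $\{v\}$. After the second, $a$ is \off\ because all her sets contain $v$. After the third, $v$ is \off. This proves \eqref{eq:ph1}.

\paragraph{Phase 2.} Generate the order of first moves from independent uniform labels $\tau_i\in[0,1]$, smallest first. Let $a^*$ and $\ell^*$ have the largest labels in $L_1$ and $L_2$, respectively. Let $\mathcal E$ be the event that $1-1/m\le\tau_{\ell^*}<\tau_{a^*}$ and that every group has a member with label below $1-1/m$. By independence and the symmetry between the labels of $L_1$ and $L_2$,
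\[
\Pr[\mathcal E]=\tfrac12\big(1-(1-1/m)^m\big)^2(1-1/N)^N\ge\tfrac18(1-1/e)^2\ge\tfrac1{25}.
\]
The labels are independent of $s'$. So by \eqref{eq:ph1}, with probability at least $\beta^2(1-\beta)^2/200$, the event $\mathcal E$ occurs and both $v$ and $a^*$ are \off\ in $s'$.

Suppose this happens. Until $a^*$ first moves, both $v$ and $a^*$ are \off. Any group member $y$ who moves in this period plays \on, because of the set $\{a^*,v,y\}$. Hence every group has an \on\ member when $\ell^*$ first moves, and $\ell^*$ plays \off. From then on, as in the proof of Theorem~\ref{thm:lower}, $\ell^*$ stays \off\ and no group loses its last \on\ member. Therefore $\cost(s'')\ge N$. \qed

\section{Extension to Packing Games}

Exchanging the names of the two actions turns a covering game into a packing game \cite{BKPS}. There an \off\ agent pays $c_i$, and an \on\ agent pays for each of her sets whose members are all \on. All our results transfer under this exchange. They concern the social cost, which charges for the agents left out of the packing, and are not approximation guarantees for the size of the packing.

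\section{Conclusions}

When the set size, the cost ratio and the reception probability are constants, public service advertising loses only a constant factor in expectation against the advertised strategy, whatever that strategy is. For fixed $k$ and $\alpha\le1/2$, the worst-case factor is $\Theta(\rho\,\alpha^{-(k-1)})$. We leave two questions open. The first is whether the factor $1+\alpha k$ in Theorem~\ref{thm:main} is needed when $k$ grows. The second is the exact worst case in LTD with arbitrary commitments, where we have ruled out the analogue of Theorem~\ref{thm:main} but have not improved the upper bound of \cite{BKPS}.

\appendix

\section{Proof of Proposition~\ref{prop}}\label{app}

We prove an unweighted statement by encoding, and then introduce the weights by sampling.

Let $\HH$ be a family of subsets of $V$ of size at most $d$. Call $O\subseteq V$ \emph{free} if it contains no member of $\HH$. For free $O$, let $\partial O$ be the set of $x\in V\setminus O$ such that $O\cup\{x\}$ is not free. Define
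\[
Z_\HH(A)=\max\{|\partial O|:\ A\subseteq O\subseteq V,\ O\text{ free}\}
\]
if $A$ is free, and $Z_\HH(A)=0$ otherwise.

\begin{lemma}\label{lem:encode}
Let $A$ contain each element of $V$ independently with probability $\alpha$. For every integer $j\ge0$,
\[
\E\Big[\mathbf 1_{A\text{ free}}\binom{Z_\HH(A)}{j}\Big]\le\big(d\,\alpha^{-d}\big)^j.
\]
Moreover, $\E[Z_\HH(A)]\le\alpha^{-d}$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial, so let $j\ge1$. Write $\mu(B)=\alpha^{|B|}(1-\alpha)^{|V\setminus B|}$ and $\theta=(1-\alpha)/\alpha$. Deleting an element from $B$ multiplies $\mu(B)$ by $\theta$. Also, for every $U\subseteq V$,
\begin{equation}\label{eq:theta}
\sum_{S\subseteq U}\theta^{|S|}=(1+\theta)^{|U|}=\alpha^{-|U|}.
\end{equation}
Fix an order on $\HH$. For every free $A$, fix a free set $O_A\supseteq A$ that attains $Z_\HH(A)$. The expectation in question is the sum of $\mu(A)$ over all pairs $(A,Y)$ with $A$ free, $Y\subseteq\partial O_A$ and $|Y|=j$.

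\medskip\noindent\emph{Encoding.} For each such pair, choose an inclusion-minimal $S\subseteq O_A\setminus A$ such that
\begin{equation}\label{eq:S}
A\cup S\cup\{y\}\text{ contains a member of $\HH$ for every }y\in Y.
\end{equation}
This is possible because $O_A\setminus A$ satisfies \eqref{eq:S}. Let $B=A\cup S\cup Y$, a disjoint union. The triple $(B,Y,S)$ determines $(A,Y)$, and $\mu(A)=\theta^{j+|S|}\mu(B)$. Write $\HH[B]$ for the family of members of $\HH$ contained in $B$.

\medskip\noindent\emph{Given $B$, there are at most $d^j$ possibilities for $Y$.} The set $B\setminus Y\subseteq O_A$ is free, so $Y$ meets every member of $\HH[B]$. By \eqref{eq:S}, for each $y\in Y$ some member of $\HH[B]$ is disjoint from $Y\setminus\{y\}$. So no proper subset of $Y$ meets every member of $\HH[B]$. We can therefore build $Y$ by the standard branching procedure for hitting sets: $j$ times, take the first member of $\HH[B]$ that avoids the elements chosen so far, and choose an element of $Y$ from it. Each step has at most $d$ options.

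\medskip\noindent\emph{Given $B$ and $Y$, the set $S$ lies in a known set of size at most $(d-1)j$.} For $y\in Y$, let $h_y$ be the first member of $\HH$ contained in $(B\setminus Y)\cup\{y\}$. It exists by \eqref{eq:S}, and it contains $y$ because $B\setminus Y$ is free. The set $U=\bigcup_{y\in Y}(h_y\setminus\{y\})$ depends only on $(B,Y)$, and $|U|\le(d-1)j$. Since $h_y\subseteq A\cup(S\cap U)\cup\{y\}$ for each $y$, the set $S\cap U$ also satisfies \eqref{eq:S}. Minimality gives $S\subseteq U$.

\medskip
Summing over $B$, then $Y$, then $S$, and using \eqref{eq:theta} and $\theta\le1/\alpha$, we get
\[
\sum_{(A,Y)}\mu(A)\le\sum_{B\subseteq V}\mu(B)\,d^j\,\theta^j\,\alpha^{-(d-1)j}\le\big(d\,\alpha^{-d}\big)^j.
\]

When $j=1$ we can save the factor $d$. Here $Y=\{y\}$, and $h_y$ is the first member of $\HH[B]$, so it depends only on $B$. The set $D=S\cup\{y\}$ is a subset of it. The pair $(B,D)$ determines $A=B\setminus D$, and then determines $y$ as the only element of $D$ outside $O_A$. Since $\mu(A)=\theta^{|D|}\mu(B)$, equation \eqref{eq:theta} gives $\E[Z_\HH(A)]\le\sum_B\mu(B)\,\alpha^{-d}=\alpha^{-d}$.
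\end{proof}

Put $\lambda=\alpha^d/(2d)\le1/2$. By the binomial theorem and Lemma~\ref{lem:encode}, every such family $\HH$ satisfies
\begin{equation}\label{eq:mgf}
\E_A\big[\mathbf 1_{A\text{ free}}\,(1+\lambda)^{Z_\HH(A)}\big]\le\sum_{j\ge0}\big(\lambda d\,\alpha^{-d}\big)^j=2.
\end{equation}

Now take the weighted family of Proposition~\ref{prop}. Retain each index $\sigma$ with probability $1-e^{-u_\sigma}$, independently of the other indices and of $A$. Let $\HH$ consist of the sets $h_\sigma$ whose index is retained.

Fix $O\subseteq V$. It is free with probability $e^{-g(O)}$. For $x\notin O$, the probability that some index with $h_\sigma\setminus O=\{x\}$ is retained is
\[
q_x=1-e^{-g_x(O)}\ge0.63\min\{1,g_x(O)\}.
\]
These events, for different $x$, and the event that $O$ is free involve disjoint sets of indices, so they are mutually independent. When $O$ is free, the event for $x$ occurs exactly when $x\in\partial O$. Using $\ln(1+z)\ge0.8z$ for $0\le z\le1/2$, and $0.8\cdot0.63>1/2$, we obtain
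\begin{align*}
\E_\HH\big[\mathbf 1_{O\text{ free}}\,(1+\lambda)^{|\partial O|}\big]&=e^{-g(O)}\prod_{x\notin O}(1+\lambda q_x)\ge\exp\big(\tfrac\lambda2\,b(O)-g(O)\big),\\
\E_\HH\big[\mathbf 1_{O\text{ free}}\,|\partial O|\big]&=e^{-g(O)}\sum_{x\notin O}q_x\ge\tfrac12\,b(O)\,e^{-g(O)}.
\end{align*}
If $O\supseteq A$ is free, then $A$ is free and $|\partial O|\le Z_\HH(A)$. Hence, for every fixed $A$,
\begin{align*}
\max_{A\subseteq O\subseteq V}\exp\big(\tfrac\lambda2\,b(O)-g(O)\big)&\le\E_\HH\big[\mathbf 1_{A\text{ free}}\,(1+\lambda)^{Z_\HH(A)}\big],\\
\max_{A\subseteq O\subseteq V}b(O)\,e^{-g(O)}&\le2\,\E_\HH[Z_\HH(A)].
\end{align*}
Average over $A$ and exchange the two expectations. Since $\lambda/2=\alpha^d/(4d)$, the first inequality and \eqref{eq:mgf} give (a). The second inequality and the last claim of Lemma~\ref{lem:encode} give (b). \qed

\end{document}
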